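# On the Length of Forgetting Results in Bounded CTL: An $m^{\Theta(m)}$ Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In bounded Computation Tree Logic (CTL), all Kripke structures have at most $m$ states, including those that witness forgetting. Feng et al. (2020) showed that a result of forgetting then always exists. They gave a model-based algorithm with a stated space bound of $m^{(2+o(1))m}$ for a fixed signature, and proposed to look for more efficient syntactic methods.

We show that, for results written out as formulas, only the constant in the exponent can be improved. Over any signature containing two atoms $p$ and $q$, every result of forgetting $p$ from $\mathsf{EX}p\wedge\mathsf{EX}\neg p$ has length at least $m^{(1/6-o(1))m}$. Length is measured without sharing of subformulas and without a primitive biconditional. Conversely, for every fixed formula and signature there is a result of length $m^{O(m)}$. The lower bound extends to strongest necessary and weakest sufficient conditions. It comes from a theorem about bisimulation itself: the shortest CTL formula whose subformulas separate all non-bisimilar states, in all structures with at most $m$ states and one atom, has length $m^{\Theta(m)}$.

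## 1 Introduction

Forgetting removes atoms from a specification and keeps its consequences over the remaining atoms. One reason to forget is to obtain a simpler specification, so the length of the result matters. Feng et al. (2020) define forgetting for CTL over a fixed stock of $m$ states. They compute it as a disjunction of characterizing formulas, one for each model. This looks wasteful, especially when the specification is short. Consider, however, the following example.

**Example 1 (A spare state).** A controller must fit into $m$ states. It has a visible output $q$ and an internal mode $p$. In its first step it must be able to enter the mode, and also able to stay out of it:
$$\varphi_0=\mathsf{EX}p\wedge\mathsf{EX}\neg p.$$
Forgetting $p$ asks which visible behaviours such a controller can have. Without the state bound the answer is $\top$, since a successor of the initial state can be duplicated. With the bound, the duplicate needs a spare state. So the result must, in some cases, detect whether two states behave alike and can be merged.

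In any one structure with $m$ states, formulas of total length $2^{O(m)}$ tell all non-bisimilar states apart. A result of forgetting must work for all these structures at once, and we prove that this costs superexponentially more. Throughout, length is the size of the syntax tree, logarithms are binary, and
$$\Lambda(m)=\bigl(m/\log^5 m\bigr)^{m/6}=m^{(1/6-o(1))m}.$$
For large $m$ we obtain the following.

1. The shortest formula whose subformulas separate non-bisimilar states in all structures over $\{q\}$ with at most $m$ states has length between $\Lambda(m)$ and $m!\,2^{O(m)}$ (Theorems 1 and 4).
2. Over a fixed signature containing $p$ and $q$, the same bounds hold for the shortest result of forgetting $p$ from $\varphi_0$ in bounded CTL (Theorems 2 and 4). They also hold for a strongest necessary condition (SNC) and a weakest sufficient condition (WSC) under one fixed theory (Theorems 3 and 4).
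3. For every fixed formula and signature, bounded forgetting has a result of length $m^{O(m)}$ (Theorem 5).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 develops the lower bound, and Section 5 transfers it to SNC and WSC. Section 6 gives the upper bounds. The longer proofs are collected in the appendix, and the main text explains the idea behind each step.

## 2 Related Work

CTL characterizes finite Kripke structures up to bisimulation (Browne, Clarke and Grumberg 1988). Feng et al. (2020) base bounded forgetting on this fact. Without the bound a result need not exist (Feng et al. 2022).

For a given pair of states, a distinguishing modal formula can require exponential length (Figueira and Gorín 2010). Such formulas can be read off from partition refinement (Cleaveland 1990; Wißmann, Milius and Schröder 2022). Formula size games give further lower bounds. Examples are the $n!$ bound of Adler and Immerman (2003) for translating CTL$^+$ into CTL, the bounds of Hella and Vilander (2019) for expressing $n$-bisimilarity, and the exponential gap between CTL with and without the biconditional (Pfau 2026). In these results the formula to be expressed grows with the parameter.

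The same is true of the lower bounds for uniform interpolants in description logics (Lutz and Wolter 2011). The closest work on interpolants is by ten Cate, Kuijer and Wolter (2025). They reduce strongest implicates over a fixed finite set of finite frames to propositional forgetting, and prove exponential lower bounds for many non-tabular logics. They also use a formula resembling $\varphi_0$ to show that interpolation is sensitive to the number of available states. They fix the frames and let the formula grow, while we fix the formula and let the frames grow. We know of no earlier lower bound for forgetting that is superexponential in the number of states for a fixed formula and signature.

Our lower bound borrows the general idea of shrinking a formula by random restrictions from Boolean complexity (Subbotovskaya 1961). Our upper bounds use partition refinement. As in ten Cate et al., they enumerate a family of partitions that contains a suitable one for every model.

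## 3 Notation and Preliminaries

### 3.1 Kripke Structures

Let $\mathcal A$ be a finite set of atoms. A *Kripke structure* $(S,R,L)$ has a finite set of states, a total edge relation, and a labelling $L:S\to2^{\mathcal A}$. An *$m$-structure* is a Kripke structure with at most $m$ states, together with an initial state from which every state is reachable.

For $V\subseteq\mathcal A$, a *$V$-bisimulation* is a bisimulation that ignores the atoms in $V$. We write $\mathcal K\leftrightarrow_V\mathcal K'$ if the initial states are $V$-bisimilar. States that are $V$-bisimilar agree on all CTL formulas without atoms from $V$.

### 3.2 Formulas and Forgetting

Formulas have the usual semantics and the grammar
$$\varphi::=\bot\mid\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf{EX}\varphi\mid\mathsf{EG}\varphi\mid\mathsf E(\varphi\,\mathsf U\,\varphi).$$
The *length* $|\varphi|$ is the number of nodes of the syntax tree. The abbreviations $\wedge,\to,\mathsf{AX},\mathsf{EF},\mathsf{AF},\mathsf{AG}$ affect length only by a constant factor.

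**Definition 1 (Feng et al. 2020).** A formula $\psi$ without atoms from $V$ is a *result of forgetting $V$ from $\varphi$ for the bound $m$* if, for every $m$-structure $\mathcal K$,
$$\mathcal K\models\psi\iff\mathcal K\leftrightarrow_V\mathcal K'\text{ for some $m$-structure }\mathcal K'\models\varphi.$$

We place no prior limit on the length of $\psi$. The next fact follows by induction from $\mathsf{EG}\alpha\equiv\alpha\wedge\mathsf{EX}\,\mathsf{EG}\alpha$ and $\mathsf E(\alpha\mathsf U\beta)\equiv\beta\vee(\alpha\wedge\mathsf{EX}\,\mathsf E(\alpha\mathsf U\beta))$.

**Lemma 1.** *Let $s$ and $t$ be equally labelled states, possibly of different structures. Suppose every successor of either agrees on all subformulas of $\psi$ with some successor of the other. Then $s$ and $t$ agree on all subformulas of $\psi$.*

## 4 A Lower Bound for Forgetting in CTL

We first construct structures in which pairs of states can be separated only one after another, in a hidden order. We then give formulas a weight and show that, as the order is revealed at random, the expected weight falls by a factor $m^{1-o(1)}$ every three steps. Finally, we turn a pair that a formula fails to separate into a counterexample for forgetting.

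### 4.1 A Family of Kripke Structures

Fix a large $k$ and let $\ell=\lceil\log(k+2)\rceil$. All structures in the family have the same $2k+\ell+2$ states:

- the elements of $Y=\{1,\dots,k\}$, and a *twin* $y'$ for each $y\in Y$;
- a state $x_0$;
- the elements of $Z=\{z_0,\dots,z_\ell\}$.

The atom $q$ holds exactly at $z_1,\dots,z_\ell$. All other atoms are false everywhere.

**Definition 2.** A *history of length $i$* is a sequence $h=(B_0,c_1,\dots,B_{i-1},c_i)$ with
$$B_j\subseteq D_j,\qquad c_{j+1}\in D_j\setminus B_j,\qquad\text{where }D_j=Y\setminus\{c_1,\dots,c_j\}.$$
Put $x_j=c_j'$ for $j\ge1$, and $O_j=Z\cup\{x_0,\dots,x_j\}$. For $B_i\subseteq D_i$, the structure $\mathcal M(h,B_i)$ has **all** pairs of states as edges, **except**:

1. $(x_0,z_0)$, and $(z_0,z_j)$ and $(z_j,z_{j-1})$ for $1\le j\le\ell$;
2. $(y,z_j)$ and $(y',z_j)$ whenever the $j$-th binary digit of $y$ is $1$, for $1\le j\le\ell$;
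3. $(y,x_j)$ and $(y',x_j)$ for $y\in B_j$ and $0\le j\le i$;
4. $(x_{j+1},x_j)$ for $0\le j<i$.

A *completion* of $h$ is any structure $\mathcal M(h^*,B)$ such that $h^*$ equals or extends $h$.

The following properties are immediate.

- **(F1)** Every state has an edge to itself and to every state of $Y$.
- **(F2)** Every state of $O_j$ has an edge to $x_{j'}$ for all $j'\ge j$.
- **(F3)** The state $x_{j+1}$ has the same successors as $c_{j+1}$, except that it lacks $x_j$. All its non-successors lie in $O_j$. A twin $y'$ that is not among the $x_j$ has the same successors as $y$.
- **(F4)** If $h$ has length $i$, the edges into $O_i\setminus\{x_i\}$ are the same in all completions of $h$.

**Lemma 2.** *Each $\mathcal M(h,B)$ is strongly connected. Distinct states of $Y$ are not bisimilar, and $c_j$ is not bisimilar to $x_j$.*

**Example 2.** Suppose $\alpha$ holds exactly at $x_j$. Then $\neg\mathsf{EX}\alpha$ holds at $x_{j+1}$ and fails at $c_{j+1}$. It also holds at $y$ and $y'$ for all $y\in B_j$. Unless these states are filtered out, (F1) makes the next application of $\mathsf{EX}$ true everywhere. Conjunction with a formula that holds only at $c_{j+1}$ and its twin removes them, but this requires guessing $c_{j+1}$.

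The difficulty is to show that no formula does much better than guessing. An until operator can inspect a set of states while also retaining it, so a long chain of such operators can reuse a single subformula many times.

### 4.2 The Weight of a Formula

Fix a history $h$ of length $i$. An *$i$-term* is a syntax tree built with $\neg,\vee,\mathsf{EX},\mathsf{EU}$ whose leaves are subsets of $O_i$. In a completion of $h$, each node $v$ has a truth set $[v]$, where a leaf denotes itself.

A formula $\psi$ becomes a $0$-term as follows. Replace $q$ by $\{z_1,\dots,z_\ell\}$, the other atoms and $\bot$ by $\emptyset$, and $\top$ by $\neg\emptyset$. Replace $\mathsf{EG}\alpha$ by $\alpha$, which is correct by (F1). Every subformula of $\psi$ then has the truth set of some node.

In a given completion we say that

- $v$ is *clean* if $[v]\cap Y=\emptyset$;
- $v$ *exposes* $x_j$ if $v$ is clean and $x_j\in[v]$;
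- $v$ *splits* $j\ge1$ if $[v]$ contains exactly one of $c_j$ and $x_j$;
- $v$ *reads* $x_j$ if $v=\mathsf{EX}u$ and $x_j\in[u]\subseteq O_j$.

Let $\mathrm{up}(v)$ be the nearest proper ancestor of $v$ that is an $\mathsf{EX}$ node, if there is one. The next lemma says that the pairs must be separated in order.

**Lemma 3 (Tracing).** *Suppose that, in a completion of $h$, a node $v$ of an $i$-term splits $j+1$, where $j\ge i$. Then there is a descending path from $v$ to a node $w$ that reads $x_j$. All nodes on the path split $j+1$, and $w$ is its only $\mathsf{EX}$ node. Possibly $w=v$.*

**Definition 3 (Weight).** A node of an $i$-term $\theta$ is *open for $h$* if, in some completion of $h$, it or a descendant exposes $x_i$. Otherwise it is *closed*. It is a *reader for $h$* if it reads $x_i$ in some completion of $h$.

Let $\lambda_h(\theta)$ count the *lowest* open nodes, that is, those with no open child. Let $r_h(\theta)$ count the readers. The *weight* of $\theta$ is $\mu_h(\theta)=\lambda_h(\theta)+r_h(\theta)$.

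Readers are open, and so are ancestors of open nodes. In particular, at most $\lambda_h(\theta)$ nodes have two open children.

**Lemma 4.** *Let $\theta$ be an $i$-term.*

1. *A node closed for $h$ has the same truth set in all completions of $h$.*
2. *If $h^+$ extends $h$ by one step, every node closed for $h$ is closed for $h^+$. Moreover, $\lambda_{h^+}(\theta)\le\lambda_h(\theta)$ and $r_{h^+}(\theta)\le r_h(\theta)$.*

### 4.3 Shrinking the Weight

A *random extension* of $h$ appends a pair $(B,c)$, chosen uniformly among those with $B\subseteq D_i$ and $c\in D_i\setminus B$. Let $\tau=\lceil3\log k\rceil$. Call $h$ *good* if $|D_i|\ge k/\log k$ and no $\tau$ of the sets $B_0,\dots,B_{i-1}$ (with distinct indices) have $\tau$ common elements.

The central lemma says that each unit of weight is worth only polylogarithmically many guesses at $c$, however long the term is.

**Lemma 5 (Guessing).** *There is $\varepsilon=\Theta(\log^3k/k)$, depending only on $k$, with the following property. If $h$ is good of length $i$, $\theta$ is an $i$-term, and $h^+$ is a random extension of $h$, then*
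$$\Pr[\text{the root of $\theta$ is open for }h^+]\le\varepsilon\,\mu_h(\theta).$$

Applying this to subterms shrinks the first part of the weight.

**Lemma 6.** *Under the same assumptions, $\mathbb E\,\lambda_{h^+}(\theta)\le(\log k+2)\,\varepsilon\,\mu_h(\theta)$.*

Readers need a separate argument, because many of them can lie on one branch and pass information upwards. By (F2), a node that reads $x_i$ is true on all of $O_i$, so it erases whatever was recorded there. This gives a loss two steps later.

**Lemma 7.** *Let $h$ have length $i$, and let $\theta$ be an $i$-term. Let $h^+$ be a good one-step extension of $h$, and $h^{++}$ a random extension of $h^+$. Then*
$$\mathbb E\,r_{h^{++}}(\theta)\le2\lambda_h(\theta)+2\varepsilon\,r_h(\theta).$$

**Proposition 1.** *Let $m$ be sufficiently large and $|\psi|<\Lambda(m)$. Then some $\mathcal M(h,B)$ with at most $m-3$ states contains a pair $c_j,x_j$ that agrees on all subformulas of $\psi$.*

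*Proof.* Take the largest $k$ with $2k+\ell+2\le m-3$, so that $k=m/2-O(\log m)$. Let $N$ be the largest multiple of $3$ with $N\le k-k/\log k$. Starting from the empty history $h_0$, form $h_1,\dots,h_N$ by random extensions. Write $\lambda_i,r_i,\mu_i$ for the quantities of the term of $\psi$ with respect to $h_i$. Let $I_i$ be $1$ if $h_i$ is good and $0$ otherwise. All four sequences are non-increasing. Also $\mu_0\le|\psi|$, since $\lambda_0$ is at most the number of leaves and $r_0$ is at most the number of $\mathsf{EX}$ nodes.

For $i+3\le N$, Lemma 7 (with $h=h_{i+1}$) and then Lemma 6 give
$$\begin{aligned}
\mathbb E[I_{i+3}\mu_{i+3}]&\le\mathbb E[I_i\lambda_{i+1}+I_{i+2}r_{i+3}]\\
&\le\mathbb E[I_i(3\lambda_{i+1}+2\varepsilon r_i)]\le\delta\,\mathbb E[I_i\mu_i],
\end{aligned}$$
where $\delta=(3\log k+8)\varepsilon=\Theta(\log^4k/k)$. We have
$$\log\delta^{-N/3}\ge\tfrac m6\bigl(\log m-4\log\log m-O(1)\bigr).$$
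Hence $\mathbb E[I_N\mu_N]\le\delta^{N/3}\Lambda(m)<1/2$ for large $m$.

Given the past, $B_j$ contains a fixed set of $\tau$ elements with probability at most $2^{-\tau}$. So $\Pr[I_N=0]\le k^{2\tau}2^{-\tau^2}<1/2$. Some outcome therefore has $\mu_N=0$, which means that every node is closed for $h_N$.

Extend this $h_N$ by one arbitrary step and take a completion. No node exposes $x_N$ there, so by Lemma 3 no node splits $N+1$. ∎

Call $\psi$ *$m$-universal* if, in every Kripke structure over $\{q\}$ with at most $m$ states, any two non-bisimilar states disagree on some subformula of $\psi$. Proposition 1 and Lemma 2 give the first main result.

**Theorem 1 (Separation).** *For sufficiently large $m$, every $m$-universal formula has length at least $\Lambda(m)$.*

By taking a disjunction, the same bound applies to the total length of any set of formulas that separates all these pairs.

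### 4.4 From Separation to Forgetting

We now make Example 1 precise.

**Lemma 8.** *An $m$-structure falsifies the result of forgetting $p$ from $\varphi_0$ if and only if it has $m$ states, no two of them $\{p\}$-bisimilar, and its initial state has exactly one successor.*

A short formula cannot tell such a structure from one with a spare state.

**Proposition 2.** *Let $m$ be sufficiently large and $|\psi|<\Lambda(m)$. There are $m$-structures $\mathcal K$ and $\mathcal K^-$ that agree on $\psi$ and satisfy the following.*

1. *Only $q$ occurs in labels, and it holds at both initial states.*
2. *$\mathcal K$ has $m$ pairwise non-bisimilar states, and its initial state has one successor.*
3. *$\mathcal K^-$ has $m-1$ states.*

*Proof.* Take the bisimulation quotient of the structure in Proposition 1, and let $s,t$ be the classes of $c_j,x_j$. They are distinct, satisfy $\neg q$, and agree on all subformulas of $\psi$.

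To form $\mathcal K$, add states $a_1,\dots,a_e,a,b$, all labelled $q$, where $e\ge1$ is chosen to make $m$ states in total. The new edges are
$$a_1\to\dots\to a_e\to a,\qquad a\to b,\quad a\to s,\qquad b\to b,\quad b\to t.$$
The initial state is $a_1$. To form $\mathcal K^-$, delete $a$ and add $a_e\to b$. In both structures all states are reachable, since the quotient is strongly connected.

By Lemma 1, $a$ and $b$ agree on all subformulas of $\psi$. Applying Lemma 1 to $a_e,\dots,a_1$ in turn shows that $\mathcal K$ and $\mathcal K^-$ agree on $\psi$.

It remains to check that no two states of $\mathcal K$ are bisimilar. This holds within the quotient. By (F1) and Lemma 2, each state of the quotient has at least two non-bisimilar $\neg q$-successors. The states $a$ and $b$ have one $\neg q$-successor each, and these two are not bisimilar. The $a_j$ have none, and they lie at different distances from the nearest $\neg q$-state. ∎

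By Lemma 8, a result of forgetting is false in $\mathcal K$ and true in $\mathcal K^-$. This proves the second main result.

**Theorem 2 (Forgetting).** *Let $\mathcal A\supseteq\{p,q\}$ and let $m$ be sufficiently large. Every result of forgetting $p$ from $\mathsf{EX}p\wedge\mathsf{EX}\neg p$ for the bound $m$ has length at least $\Lambda(m)$.*

The second atom is necessary. Over $\mathcal A=\{p\}$ all states are $\{p\}$-bisimilar, and for $m\ge2$ the result is $\top$.

## 5 Necessary and Sufficient Conditions

In this section entailment is over $m$-structures. A formula $\psi$ over $\{q\}$ is a *necessary condition* of $\alpha$ on $\{q\}$ under $\Gamma$ if $\Gamma\models\alpha\to\psi$. It is an *SNC* if, in addition, $\Gamma\models\psi\to\psi'$ for every necessary condition $\psi'$. The WSC is defined dually, and $\psi$ is an SNC of $\alpha$ exactly when $\neg\psi$ is a WSC of $\neg\alpha$ (Feng et al. 2020).

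An SNC is determined only up to equivalence under $\Gamma$, so it could be shorter than the corresponding result of forgetting. The lower bound nevertheless survives.

**Theorem 3.** *Let $f$ be a third atom, and let $\Gamma=q\wedge(f\to\varphi_0)\wedge(\varphi_0\to f)$. For sufficiently large $m$, every SNC of $f$ and every WSC of $\neg f$ on $\{q\}$ under $\Gamma$ has length at least $\Lambda(m)$.*

*Proof.* Let $\psi$ be an SNC. It suffices to show that $\psi$ distinguishes any $\mathcal K$ and $\mathcal K^-$ with properties 1–3 of Proposition 2. By duality, every WSC then does so too.

By Lemma 8, $\mathcal K^-$ is $\{p\}$-bisimilar to an $m$-structure satisfying $\varphi_0$. Making $f$ true at the initial state of that structure gives a model of $\Gamma\wedge f$, and hence of $\psi$. As $\psi$ mentions only $q$, we get $\mathcal K^-\models\psi$.

Let $\chi$ be a result of forgetting $p$ from $\varphi_0$ over the signature $\{p,q\}$. It is a necessary condition of $f$, so $\Gamma\models\psi\to\chi$. Now $\mathcal K\models\Gamma$, and $\mathcal K\not\models\chi$ by Lemma 8. Hence $\mathcal K\not\models\psi$. ∎

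## 6 Constructing Results of Length $m^{O(m)}$

The space estimate of Feng et al. (2020) counts $m^m$ transition relations on $m$ states, whereas there are $(2^m-1)^m$ total relations. Enumerating all structures therefore does not directly give a bound of the form $m^{O(m)}$. We obtain such a bound by a different enumeration.

The first ingredient is a small family of candidate bisimulation partitions.

**Lemma 9.** *Let $\Sigma$ be a set of $n$ atoms. There is a set $\Pi$ of at most $m!\,2^{n+3m}$ lists, each consisting of at most $m$ formulas over $\Sigma$ of length $O(2^m)$, with the following properties.*

1. *The formulas in each list are mutually exclusive and exhaustive.*
2. *For every Kripke structure with at most $m$ states, some list defines exactly its classes under bisimilarity over $\Sigma$.*

**Theorem 4.** *There is an $m$-universal formula of length $m!\,2^{O(m)}$. For a fixed signature, the same length suffices for the result in Theorem 2 and for the SNC and WSC in Theorem 3.*

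*Proof.* For $\Sigma=\{q\}$, the disjunction of all formulas in all lists is $m$-universal. For $\Sigma=\mathcal A\setminus\{p\}$, Lemma 8 shows that
$$\chi=\neg\bigvee_{(\pi_1,\dots,\pi_m)\in\Pi}\Bigl(\bigwedge_{i}\mathsf{EF}\pi_i\wedge\bigvee_i\mathsf{AX}\pi_i\Bigr)$$
is a result of forgetting $p$ from $\varphi_0$. Here only lists with exactly $m$ entries are used.

With $\Sigma=\{q\}$, this $\chi$ is a necessary condition of $f$ under $\Gamma$. Every model of $\Gamma\wedge\chi$ is bisimilar over $\{q\}$ to a model of $\Gamma\wedge f$, so it satisfies all necessary conditions. Thus $\chi$ is an SNC of $f$, and $\neg\chi$ is a WSC of $\neg f$. ∎

For a general formula, we treat many transition relations at once. An *interval* $[R_0,R_1]$ is the set of relations $R$ with $R_0\subseteq R\subseteq R_1$, where $R_0$ is total.

**Lemma 10.** *Let $m\ge2$. Fix a formula $\varphi$, a set $S$ of at most $m$ states, and a labelling of $S$. The total relations on $S$ are covered by $m^{O(m|\varphi|)}$ intervals, on each of which the truth set of $\varphi$ is constant.*

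One disjunct for each partition, labelling, interval and assignment of states to blocks now suffices.

**Theorem 5.** *Let $m\ge2$ and $|\mathcal A|=n$. For all $\varphi$ and $V$, there is a result of forgetting $V$ from $\varphi$ for the bound $m$ of length $2^{O(nm)}m^{O(m|\varphi|)}$.*

## 7 Concluding Remarks

**Summary.** For a fixed specification and signature, forgetting in bounded CTL never needs length beyond $m^{O(m)}$. A specification of temporal depth one already needs $m^{\Omega(m)}$ once the signature has two atoms. No algorithm that writes its result as a CTL formula can therefore run in time $2^{o(m\log m)}$. The cause is the cost of recognizing bisimilarity uniformly over all structures with $m$ states.

**Future work.** For $\varphi_0$, and for universal formulas, the constant in the exponent lies between $1/6$ and $1$, and we have not determined it. Our lower bounds do not cover shared subformulas or a primitive biconditional. Theorems 2 and 3 also use the bound on the witnessing structure in Definition 1. We do not know whether a fixed formula can require length $m^{\Omega(m)}$ when only the structure being tested is bounded.

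## A Supplementary Material: Proof Appendix

The proofs appear in the order of the statements. We use two observations repeatedly. The first follows from (F1), and the second from the semantics of until.

- **(A)** If $[u]$ meets $Y$, then $\mathsf{EX}u$ holds everywhere. If $[\mathsf E(u\mathsf Uw)]$ meets $Y$, then it equals $[u]\cup[w]$.
- **(B)** A set $X$ equals $[\mathsf E(u\mathsf Uw)]$ if and only if $[w]\subseteq X$, each state of $X$ has a finite witnessing path inside $X$, and no state of $[u]\setminus X$ has a successor in $X$. These conditions involve only edges into $X$.

### Proof of Lemma 2

Every state has an edge into $Y$, and each state of $Y$ has an edge to $z_0$. The state $z_0$ has edges to all states except $z_1,\dots,z_\ell$, and those are successors of $x_0$. So the structure is strongly connected.

Call a state *unique* if it is bisimilar to no other state. Every $y\in Y$ has a zero among its $\ell$ digits, so $z_0$ is the only state without a $q$-successor. Hence it is unique. For $j\ge1$, the only $q$-state without an edge to $z_{j-1}$ is $z_j$. The only $\neg q$-state without an edge to $z_0$ is $x_0$. So all of these are unique.

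It follows that states from different pairs $\{y,y'\}$ are not bisimilar, as they differ in their edges into $Z$. If $x_j$ is unique, the edge to $x_j$ distinguishes $c_{j+1}$ from $x_{j+1}$, so $x_{j+1}$ is unique too. ∎

### Proof of Lemma 3

Write $c=c_{j+1}$ and $x=x_{j+1}$. A leaf contains neither state. If a $\neg$ or $\vee$ node splits $j+1$, then so does one of its children.

The same holds for $v=\mathsf E(u\mathsf Uw)$. To see this, suppose neither child splits $j+1$. If $x\in[v]$, then $c\in[v]$, because every successor of $x$ is a successor of $c$. If $c\in[v]$, then $[v]=[u]\cup[w]$ by (A), so $x\in[v]$.

We can therefore descend through splitting nodes until we first meet a node $\mathsf{EX}u$. By (F3), $c$ has a successor in $[u]$ and $x$ has none. Again by (F3), this gives $x_j\in[u]\subseteq O_j$. ∎

### Proof of Lemma 4

A node that exposes $x_j$ with $j>i$ splits $j$. By Lemma 3, one of its descendants exposes $x_{j-1}$. By iteration, one of its descendants exposes $x_i$.

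(1) Let $v$ be closed, and suppose it is clean in some completion. By the preceding remark, $[v]$ contains no $x_j$ with $j\ge i$. A twin $y'$ that is not among the $x_j$ agrees with $y$ on all nodes, because the two have the same successors and belong to no leaf. Hence $[v]\subseteq O_i\setminus\{x_i\}$.

Now use induction on closed nodes, whose children are also closed. Leaves and Boolean nodes are immediate. For $\mathsf{EX}u$, apply (F4) if $u$ is clean and (A) otherwise. If an until node is clean in one completion, then (B) and (F4) show that it has the same truth set in all completions. If it is clean in none, (A) applies in each.

(2) Completions of $h^+$ are completions of $h$. So, by the opening remark, nodes open for $h^+$ are open for $h$. The lowest open nodes for $h^+$ have disjoint subtrees, and each of these subtrees contains a lowest open node for $h$. Thus $\lambda_{h^+}\le\lambda_h$.

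If $v$ reads $x_{i+1}$, its child splits $i+1$. By Lemma 3, $v=\mathrm{up}(w)$ for some reader $w$ for $h$. Thus $r_{h^+}\le r_h$. ∎

### Proof of Lemma 5

Write $D=D_i$ and $\mu=\mu_h(\theta)$. If $\mu=0$, the root is closed and remains closed, so assume $\mu\ge1$.

For each $B\subseteq D$ we will define a set $C(B)\subseteq D$ such that:

- **(a)** $C(B)\cap B=\emptyset$;
- **(b)** if $c\in D\setminus B$ and the root is open for $(h,B,c)$, then $c\in C(B)$;
- **(c)** as $B$ varies, $C(B)$ takes at most $2^{O(\mu\log^2k)}$ values.

**The three properties suffice.** Let $W$ be the number of values in (c), and let $B$ be a uniformly random subset of $D$. A fixed set of size $s$ is disjoint from $B$ with probability $2^{-s}$. By (a) and a union bound,
$$\Pr\bigl[|C(B)|\ge\lceil\log W\rceil+s\bigr]\le2^{-s}.$$
So $\mathbb E|C(B)|\le\log W+2$. There are $|D|2^{|D|-1}$ admissible pairs $(B,c)$. By (b), the probability in the lemma is at most $2\,\mathbb E|C(B)|/|D|=O(\mu\log^3k/k)$.

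**Definition of $C(B)$.** Truth sets and cleanness now refer to $\mathcal M=\mathcal M(h,B)$, which is a completion of $h$. In $\mathcal M$, each $d\in D$ agrees with its twin on all nodes. So every truth set either meets $Y$ or is contained in $O_i$. For any set $X$ of one of these two kinds, put
$$F(X)=\{d\in D: d\text{ has a successor in }X\setminus\{x_i\}\}.$$
The family $\mathcal F$ of all these sets depends only on $h$, and it contains $\emptyset$ and $D$.

If $F(X)\ne D$, then $D\setminus F(X)$ is obtained by intersecting $D$ with some of $B_0,\dots,B_{i-1}$ and imposing some of the $\ell$ digit conditions. As $h$ is good, an intersection of sets $B_j$ involves fewer than $\tau$ sets or has fewer than $\tau$ elements. Therefore
$$|\mathcal F|\le1+2^{\ell+1}(k+1)^\tau=2^{O(\log^2k)}.$$

Put $A_v=[v]\cap D$. We define subsets $G_v,T_v,C_v$ of $D$ from the leaves upwards:
$$G_v=\begin{cases}
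\emptyset&v\text{ is a leaf},\\
D\setminus T_u&v=\neg u,\\
T_u\cup T_w&v=u\vee w,\\
F([u])&v=\mathsf{EX}u,\\
T_w\cup(T_u\cap F([v]))&v=\mathsf E(u\mathsf Uw),
\end{cases}
\qquad
(T_v,C_v)=\begin{cases}(\emptyset,G_v)&v\text{ is clean},\\(G_v,\emptyset)&\text{otherwise}.\end{cases}$$
Let $C(B)=\bigcup_vC_v$. Informally, $T_v$ tracks the elements $d$ whose twin would satisfy $v$ if it had no edge to $x_i$. A clean node catches these elements.

**Proof of (a).** Call $d\in D$ *faithful at $v$* if $d\in T_v\Leftrightarrow d\in A_v$. We claim the following.

> (†) Suppose $d$ is faithful at the children of $v$, and either $d\in B$ or $v$ does not read $x_i$. Then $d$ is faithful at $v$ and $d\notin C_v$.

If $v$ is not a clean until node, the hypotheses and (A) give $d\in G_v\Leftrightarrow d\in A_v$. For $\mathsf{EX}$ nodes this uses the fact that elements of $B$ have no edge to $x_i$. If $v$ is a clean until node, we still have $d\in G_v\Rightarrow d\in A_v$. Since $A_v=\emptyset$ at clean nodes, (†) follows. By induction, no $d\in B$ belongs to any $C_v$.

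**Proof of (b).** Let $c\in D\setminus(B\cup C(B))$. Let $\mathcal M^*$ be any completion of $(h,B,c)$, with truth sets $[v]^*$. The edges into $O_i$ are the same in $\mathcal M$ and $\mathcal M^*$, except that $\mathcal M^*$ lacks $(c',x_i)$. We prove by induction that
$$[v]^*\setminus\{c'\}=[v]\setminus\{c'\},\qquad c'\in[v]^*\iff c\in T_v.\tag{1}$$
Since $c\notin C_v$, we have $c\in T_v\Leftrightarrow c\in G_v$. For clean $v$, statement (1) simply says $[v]^*=[v]$.

Leaves and Boolean nodes are immediate. Three cases remain.

*Case $v=\mathsf{EX}u$.* If $u$ is not clean, then $v$ holds everywhere in both structures, and $G_v=D$. If $u$ is clean, then $[u]^*=[u]\subseteq O_i$. States other than $c'$ have the same edges into this set in both structures. In $\mathcal M^*$, the state $c'$ has an edge into it exactly when $c\in F([u])$.

*Case $v=\mathsf E(u\mathsf Uw)$, clean.* We check (B) in $\mathcal M^*$ for $X=[v]\subseteq O_i$. The node $w$ is clean, so $[w]^*=[w]\subseteq X$. The witnessing paths inside $X$ are unchanged. No state of $[u]^*\setminus X$ other than $c'$ has an edge into $X$, since this is so in $\mathcal M$. If $c'$ were in $[u]^*$ and had such an edge, then $c\in T_u\cap F(X)\subseteq C_v$, a contradiction. So $[v]^*=X$.

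*Case $v=\mathsf E(u\mathsf Uw)$, not clean.* Among the witnessing paths in $\mathcal M$ that start in $Y$, take a shortest one. No later state on it is in $Y$. No later state is a twin $d'$ with $d\in D$ either, since we could then start from $d$ at that point. So all later states lie in $O_i$, and the path is also a witness in $\mathcal M^*$. By (A), $v$ is the union of its children in both structures. Since $G_v=T_u\cup T_w$, statement (1) follows.

By (1), a node that is clean in $\mathcal M^*$ is clean in $\mathcal M$, and so it does not contain $c'=x_{i+1}$. Thus no node exposes $x_{i+1}$ in any completion of $(h,B,c)$. This proves (b).

**Proof of (c).** Here "open", "closed" and "reader" refer to $h$, so they do not depend on $B$. No closed node reads $x_i$. By (†), every closed node has $C_v=\emptyset$ and $T_v=A_v$. By Lemma 4, this set is independent of $B$.

Call an open node a *key* if it is lowest, has two open children, or is a reader. There are at most $2\mu$ keys. The *chain* of a key $v_0$ is the maximal, possibly empty, sequence $v_1,\dots,v_n$ of its consecutive ancestors that are not keys. The keys and their chains partition the open nodes. For $t\ge1$, the only open child of $v_t$ is $v_{t-1}$, and $v_t$ does not read $x_i$.

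Given the sets $T$ at its children, a key has at most $2|\mathcal F|$ possible pairs $(T_{v_0},C_{v_0})$. Indeed, it is enough to know one member of $\mathcal F$ and whether $v_0$ is clean. We now show that its chain adds few possibilities, regardless of the length of the chain.

Associate with each $v_t$ a map $f_t$ on subsets of $D$:

- complementation in $D$, for a $\neg$ node;
- union with $A_b$, for a $\vee$ or until node with closed child $b$;
- the identity, for an $\mathsf{EX}$ node.

These maps are independent of $B$. Any composite of them has the form
$$X\mapsto(X^{\pm}\cap P)\cup P',\qquad P\cap P'=\emptyset,$$
where $X^\pm$ is either $X$ or $D\setminus X$. Call $P$ the *free set* of the composite. Composing with further maps, on either side, can only shrink it.

For $t\ge1$, call $v_t$ a *reset* if it is clean or is an $\mathsf{EX}$ node. If $v_t$ is not a reset, then $T_{v_t}=f_t(T_{v_{t-1}})$ and, using (A), $A_{v_t}=f_t(A_{v_{t-1}})$. If it is a reset, then $T_{v_t}=A_{v_t}\in\mathcal F$.

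*The set at the top of the chain.* Let $g_t=f_n\circ\dots\circ f_{t+1}$. The free sets of the maps $g_t$ are nested, so there are at most $k+1$ of them. If $t<t'$, then $g_t$ and $g_{t'}$ have the same constant values outside the free set of $g_{t'}$. So each $g_t$ is determined by its free set and its sign, and there are at most $2(k+1)$ such maps.

We have $T_{v_n}=g_t(T_{v_t})$, where $v_t$ is the last reset, or $t=0$ if there is none. Given $T_{v_0}$, this leaves at most $2(k+1)(|\mathcal F|+1)$ possibilities for $T_{v_n}$.

*The elements caught on the chain.* Only clean nodes catch elements. At the first reset $v_t$ all elements are faithful, so by (†) nothing is caught later on the chain. Thus only $C_{v_t}$ matters. If $v_t$ is an $\mathsf{EX}$ node, then $G_{v_t}=A_{v_t}$, so $C_{v_t}=\emptyset$.

Otherwise $v_t$ is a clean $\neg$, $\vee$ or until node. The contribution of a closed child to $G_{v_t}$ is contained in $A_{v_t}=\emptyset$. So $C_{v_t}=T_{v_{t-1}}^\pm\cap F$ for some $F\in\mathcal F$.

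Let $P$ be the free set of $f_{t-1}\circ\dots\circ f_1$. Elements outside $P$ are faithful at $v_{t-1}$, so by (†) they are not caught. On $P$, the set $T_{v_{t-1}}$ agrees with $T_{v_0}$ or with its complement. Hence
$$C_{v_t}=T_{v_0}^\pm\cap P\cap F.$$
The possible sets $P$ are again nested. Given $T_{v_0}$, there are therefore at most $2(k+1)|\mathcal F|$ possibilities for the set caught on the chain, including $\emptyset$.

Finally, process the keys from the bottom up. Each key and its chain contribute at most $Q=8(k+1)^2(|\mathcal F|+1)^3$ choices. So $C(B)$ takes at most $Q^{2\mu}=2^{O(\mu\log^2k)}$ values. ∎

### Proof of Lemma 6

Give each node the $h$-weight of its subterm, and write $\mu=\mu_h(\theta)$. The lowest open nodes for $h^+$ have disjoint subtrees. By Lemma 4 each has weight at least $1$. At most $\mu/k\le\varepsilon\mu$ of them have weight at least $k$.

Fix $s\ge0$ with $2^s<k$, and consider those of weight in $[2^s,2^{s+1})$. Each lies in a maximal subterm of weight less than $2^{s+1}$. Such a subterm contains at most one of them, and it contains one only if its root is open for $h^+$. These maximal subterms are disjoint and do not depend on $h^+$. By Lemma 5, the expected number of nodes in this weight range is at most $\varepsilon\mu$. There are at most $\log k+1$ values of $s$. ∎

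### Proof of Lemma 7

Let $v$ be a reader for $h^{++}$, and fix a completion $\mathcal M$ of $h^{++}$ in which $v$ reads $x_{i+2}$. Two applications of Lemma 3 give nodes $u$ and $w$ such that, in $\mathcal M$:

- $u$ reads $x_{i+1}$, and $v=\mathrm{up}(u)$;
- $w$ reads $x_i$, and $u=\mathrm{up}(w)$;
- every node from $w$ up to the child of $u$ splits $i+1$.

In particular, $w$ is a reader for $h$, and the whole path from $w$ to $v$ is open for $h$.

Suppose some node $b$ on this path has two children open for $h$. Then $v$ is $\mathrm{up}(b)$ or $\mathrm{up}(\mathrm{up}(b))$. This accounts for at most $2\lambda_h(\theta)$ nodes $v$.

Otherwise call $w$ *plain*. This property depends only on $h$ and $w$. All children off the path are then closed for $h$, so their truth sets are determined by $h$.

We claim that the truth set of the child of $u$ in $\mathcal M$ is $J_w\cup\{x_{i+1}\}$, for a set $J_w\subseteq O_i$ determined by $h$ and $w$. By (F2), $w$ holds throughout $O_i$. Each until node between $w$ and $u$ splits $i+1$, so it contains $c_{i+1}$ or $x_{i+1}$. Every state of $O_i$ has edges to both of these states. On $O_i$, such a node therefore equals the union of its children.

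So define $J_w$ by evaluating the path from $w$ to the child of $u$ on $O_i$, with $w$ true, the closed children given their fixed values, and until read as $\vee$. Since $u$ reads $x_{i+1}$, the claim follows.

For each plain $w$, let $\theta_w$ be the subterm at the child of $v$, with the child of $u$ replaced by the leaf $J_w\cup\{x_{i+1}\}$. This is an $(i+1)$-term determined by $h^+$ and $w$. By Lemma 4, its nodes that are open for $h^+$ lie on a single branch, and the only $\mathsf{EX}$ node on that branch is $u$. Hence $\mu_{h^+}(\theta_w)\le2$.

In the completion $\mathcal M$ above, $\theta_w$ has the truth set of the child of $v$, so it exposes $x_{i+2}$. Thus a plain $w$ gives rise to a reader $v$ only if the root of $\theta_w$ is open for $h^{++}$. By Lemma 5 this has probability at most $2\varepsilon$. There are at most $r_h(\theta)$ plain nodes. ∎

### Proof of Lemma 8

Take the quotient of the given structure $\mathcal K$ by $\{p\}$-bisimilarity, with $p$ false everywhere. If its initial state has at least two successors, label one of them with $p$. If it has only one successor $s$ and the quotient has fewer than $m$ states, add a copy of $s$ as a second successor. The copy has the successors of $s$, and the label of $s$ together with $p$. In both cases we obtain an $m$-structure that satisfies $\varphi_0$ and is $\{p\}$-bisimilar to $\mathcal K$.

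In the remaining case, $\mathcal K$ is as described in the lemma. Let $\mathcal K'\leftrightarrow_{\{p\}}\mathcal K$ be an $m$-structure. It contains a representative of each of the $m$ classes of $\mathcal K$, and hence exactly one of each. Its initial state therefore has only one successor, so $\mathcal K'\not\models\varphi_0$. ∎

### Proof of Lemma 9

Start with the list $(\top)$ and a sequence of *splitters* consisting of the atoms of $\Sigma$. A step chooses a list entry $\pi$ and a splitter $\sigma$, and replaces $\pi$ by $\pi\wedge\sigma$ and $\pi\wedge\neg\sigma$. It also appends $\mathsf{EX}(\pi\wedge\sigma)$ and $\mathsf{EX}(\pi\wedge\neg\sigma)$ to the splitters.

Let $\Pi$ consist of the lists obtained in at most $m-1$ steps in which the positions of the chosen splitters never decrease. There are at most $n+2m$ positions, and hence at most $2^{n+3m}$ such sequences of positions. The entries can be chosen in at most $(m-1)!$ ways. Each step at most doubles the maximal length, up to an additive constant. This gives the size bounds, and property 1 is clear.

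For property 2, fix a structure. At each step use the first splitter that divides some block into two nonempty parts. Earlier splitters can never divide a block later, so the positions do not decrease. The process stops within $m-1$ steps.

At that point, the states in each block agree on $\Sigma$ and on $\mathsf{EX}\pi$ for every entry $\pi$. So the partition is a bisimulation over $\Sigma$. Its blocks are defined by formulas over $\Sigma$, so they are exactly the bisimilarity classes. ∎

### Proof of Lemma 10

Given a total relation $R$, record the following data.

- The truth sets of all subformulas of $\varphi$.
- For each subformula $\mathsf{EG}\alpha$ and each state $s$ that falsifies it, a *rank*. This is the largest number of consecutive $\alpha$-states at the start of a path from $s$, and it is at most $m$.
- A relation $R_0\subseteq R$. It contains one edge out of every state, and one witnessing edge for each state and each temporal subformula true there. For an until formula, take the first edge of a shortest witnessing path, if that path has an edge.

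There are $m^{O(m|\varphi|)}$ possible records.

From a record define $R_1$ as the set of pairs $(s,t)$ such that, for every temporal subformula $\chi$ recorded as false at $s$:

- if $\chi=\mathsf{EX}\alpha$, then $\alpha$ is false at $t$;
- if $\chi=\mathsf E(\alpha\mathsf U\beta)$ and $\alpha$ is true at $s$, then $\chi$ is false at $t$;
- if $\chi=\mathsf{EG}\alpha$ and $\alpha$ is true at $s$, then $\chi$ is false at $t$ and has smaller rank there.

Then $R\in[R_0,R_1]$. By induction on subformulas, every relation in this interval gives the recorded truth sets. True temporal subformulas keep their witnesses in $R_0$. The three conditions exclude witnesses for false ones, in the last case because ranks cannot decrease forever. ∎

### Proof of Theorem 5

Apply Lemma 9 with $\Sigma=\mathcal A\setminus V$. Consider all choices of

- a list $\pi\in\Pi$;
- a set $S=\{1,\dots,m'\}$ with $1\le m'\le m$, and a labelling $L$ of $S$;
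- an interval $[R_0,R_1]$ from Lemma 10 on which state $1$ satisfies $\varphi$;
- a map $g$ from $S$ to the indices of $\pi$.

Let $\mathrm{lit}(s)$ be the conjunction of the literals over $\Sigma$ true at $s$. Let $\psi$ be the disjunction, over all these choices, of
$$\begin{aligned}
&\pi_{g(1)}\wedge\bigwedge_{i,j}\bigl(\mathsf{AG}(\pi_i\to\mathsf{EX}\pi_j)\vee\mathsf{AG}(\pi_i\to\neg\mathsf{EX}\pi_j)\bigr)\\
&\wedge\bigwedge_{s\in S}\mathsf{AG}\Bigl(\pi_{g(s)}\to\mathrm{lit}(s)\wedge\bigwedge_{(s,t)\in R_0}\mathsf{EX}\pi_{g(t)}\wedge\mathsf{AX}\bigvee_{(s,t)\in R_1}\pi_{g(t)}\Bigr).
\end{aligned}$$
The formula $\psi$ contains no atom of $V$, and its length is $2^{O(nm)}m^{O(m|\varphi|)}$.

Suppose $\mathcal K\leftrightarrow_V\mathcal K'$, where $\mathcal K'=(S,R,L)$ is an $m$-structure with initial state $1$ that satisfies $\varphi$. Choose $\pi$ to define the $V$-bisimilarity classes of $\mathcal K$. Let $g$ send each state of $\mathcal K'$ to its matching class, and choose an interval containing $R$. Then $\mathcal K$ satisfies the corresponding disjunct.

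Conversely, suppose an $m$-structure $\mathcal K$ satisfies some disjunct. Put
$$R=\{(s,t)\in R_1:\text{every $\pi_{g(s)}$-state of $\mathcal K$ has a $\pi_{g(t)}$-successor}\}.$$
Then $R_0\subseteq R\subseteq R_1$, so state $1$ satisfies $\varphi$ in $(S,R,L)$.

Relate each $s\in S$ to every state $u$ of $\mathcal K$ that satisfies $\pi_{g(s)}$. This relates the initial states, and related states agree on $\Sigma$. Every edge $(s,t)\in R$ is matched at $u$, by the definition of $R$. Every successor of $u$ satisfies $\pi_{g(t)}$ for some $(s,t)\in R_1$, and the first line of the disjunct then gives $(s,t)\in R$.

So the relation is a $V$-bisimulation. Deleting the states unreachable from $1$ gives the required $m$-structure. ∎
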